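\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}

\title{Sharp Size of Solution Set Boundaries in DC Programming\\ under Polyak-\L ojasiewicz-Kurdyka Conditions\\ with Lower Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bento, Mordukhovich, Mota, and Nesterov showed that a difference $g-h$ of convex functions has no Polyak-\L ojasiewicz-Kurdyka (PLK) exponent $q\in(0,1/2)$ at a nontrivial local minimizer when $\nabla g$ is Lipschitz continuous. We determine how much of this result survives for arbitrary real-valued convex $g,h$ on $\R^n$, $n\ge2$. The stationary points, other than local maximizers, at which the symmetric PLK condition holds with exponent $q$ form a set of Hausdorff dimension at most $\max\{n-1,\,n-2+2q/(1-q)\}$. We construct programs with strongly convex $C^1$ components whose solution sets attain this value. Under the symmetric condition with $q\le1/3$, the boundary of the solution set has locally finite area. This fails for every desingularizing function that dominates $t^{2/3}$ by a factor tending to infinity as $t\downarrow0$. Under the basic PLK condition, by contrast, the boundary can have positive volume for every $q\in(0,1/2)$. For both conditions we also find the sharp exponent in the volume bound for nearly optimal, nonoptimal points.
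\end{abstract}

\section{Introduction, Main Notions, and Discussion}\label{sec:intro}

This paper concerns the DC (difference of convex) program
\[
(\mathcal P)\qquad \min_{x\in O}\ \phi(x):=g(x)-h(x),
\]
where $g$ and $h$ are real-valued convex functions on an open convex set $O\subset\R^n$ and $n\ge2$. Neither component is assumed to be differentiable. We ask at how many minimizers $\phi$ can satisfy a gradient inequality with an exponent below $1/2$.

Gradient inequalities go back to Polyak \cite{Pol}, \L ojasiewicz \cite{Loj}, and Kurdyka \cite{Kur}, and to Bolte et al.\ \cite{BDL} in the nonsmooth case. We use the three versions distinguished by Bento et al.\ \cite{BMMN}. Let $\partial\phi$ be the limiting subdifferential \cite{Mor}. The \emph{symmetric} and \emph{Clarke} subdifferentials of the locally Lipschitz function $\phi$ are
\[
\partial^0\phi(x):=\partial\phi(x)\cup\big(-\partial(-\phi)(x)\big),\qquad \overline\partial\phi(x):=\operatorname{co}\partial\phi(x).
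\]
All three mappings have closed graphs, and $\partial\phi\subset\partial^0\phi\subset\overline\partial\phi\subset\partial g-\partial h$.

\begin{definition}[\bf three PLK conditions]
A \emph{desingularizing function} is a continuous concave $\varphi\colon[0,\eta]\to[0,\infty)$ with $\varphi(0)=0$ that is $C^1$ with $\varphi'>0$ on $(0,\eta)$. The \emph{basic PLK condition} holds at $\bar x$ with such a function if
\[
\varphi'\big(\phi(x)-\phi(\bar x)\big)\dist\big(0,\partial\phi(x)\big)\ge1\quad\text{for all $x$ near $\bar x$ with }\phi(x)>\phi(\bar x).
\]
Using $\partial^0\phi$ or $\overline\partial\phi$ in place of $\partial\phi$ gives the \emph{symmetric} or the \emph{strong} PLK condition. The condition has \emph{exponent} $q$ if $\varphi(t)=Mt^{1-q}$ with $M>0$. Exponents $q\in(0,1/2)$ are called \emph{lower}.
\end{definition}

The strong condition implies the symmetric one, which implies the basic one. They coincide for $C^1$ functions.

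Lower exponents matter because they force fast convergence. Consider the descent sequences of Attouch et al.\ \cite{ABS}, which satisfy
\begin{equation}\label{descent}
\phi(x^{k+1})+a\|x^{k+1}-x^k\|^2\le\phi(x^k),\qquad \dist\big(0,\partial\phi(x^{k+1})\big)\le b\|x^{k+1}-x^k\|
\end{equation}
for some $a,b>0$. If $\phi$ has a lower exponent at an accumulation point, such a sequence terminates or converges superlinearly \cite[Theorems~2 and~3]{BMMN}; see also \cite{QP}. However, \cite[Theorem~7]{BMMN} excludes lower exponents at local minimizers when $g\in C^{1,1}$. (It is understood there that $\phi$ is not constant around the minimizer.) The function $|x|^{3/2}$ in \cite[Example~3]{BMMN} shows that exceptions occur when $g$ is only $C^1$, and the last section of \cite{BMMN} asks for counterparts of its results without differentiability. We give such a counterpart of Theorem~7 by measuring the set of exceptions.

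\begin{definition}[\bf level boundary and exceptional set]
For $\bar x\in O$, let $\Gamma(\bar x)$ be the boundary in $O$ of the set $[\phi>\phi(\bar x)]$. Let $E_q(\phi)$ be the set of points $x$ such that $0\in\partial^0\phi(x)$, $x$ is not a local maximizer, and the symmetric PLK condition holds at $x$ with exponent $q$.
\end{definition}

If $\bar x$ solves $(\mathcal P)$, then $\Gamma(\bar x)$ is the boundary of the solution set. For a neighborhood $U$ of $\bar x$, we also consider the volume
\[
V_U(t):=\vol\big(U\cap[\phi(\bar x)<\phi\le\phi(\bar x)+t]\big).
\]
The answers are expressed by the two numbers
\begin{equation}\label{exponents}
d(n,q):=\max\Big\{n-1,\ n-2+\frac{2q}{1-q}\Big\},\qquad \gamma(q):=\min\{1-q,\ 2-4q\},
\end{equation}
both of which change their form at $q=1/3$. For every $q\in(0,1/2)$ we prove the following.
\begin{itemize}
\item[\bf(a)] Under the symmetric PLK condition at $\bar x$ with exponent $q$, the set $\Gamma(\bar x)$ has finite $d(n,q)$-dimensional Hausdorff measure near $\bar x$, and $V_U(t)=O(t^{\gamma(q)})$ for small $U$. Moreover, $\dim_H E_q(\phi)\le d(n,q)$.
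\item[\bf(b)] Neither number can be improved, even if $g,h$ are strongly convex and $C^1$ and the gradient inequality holds on all of $\R^n$.
\item[\bf(c)] The finite area conclusion, which (a) gives for $\varphi(t)=Mt^{2/3}$, fails for every desingularizing function with $t^{-2/3}\varphi(t)\to\infty$ as $t\downarrow0$.
\item[\bf(d)] Under the basic PLK condition, $\Gamma(\bar x)$ can have positive volume, and the sharp exponent for $V_U$ is $1-2q$.
\end{itemize}
Thus, under the symmetric condition, fractal boundaries of dimension above $n-1$ appear exactly when $q>1/3$.

The closest earlier results concern $q=0$. Compact sublevel sets of DC functions satisfying the strong PLK condition with exponent $0$ along their boundary are the \emph{WDC sets} of Pokorn\'y and Rataj \cite{PR}. Pokorn\'y, Rataj, and Zaj\'i\v cek \cite{PRZ} proved that the boundary of such a set is covered by finitely many DC surfaces, so it has finite area. Assertion (a) extends finiteness of area to all $q\le1/3$ and to the symmetric subdifferential. At the other end, $q=1/2$, Garrigos \cite{Gar} observed that squared distance functions realize any closed set as a solution set under the basic condition. Rebjock and Boumal \cite{RB} showed that $C^2$ objectives with this exponent have manifolds of minimizers, and they also noted the failure of lower exponents for $C^{1,1}$ objectives. Topological restrictions on zero sets of PLK functions appear in \cite{CG}. We know of no earlier sharp dimension bound for DC programs with $0<q<1/2$.

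Section~\ref{sec:volume} proves the volume bound in (a), and Section~\ref{sec:dim} proves the dimension bound. Section~\ref{sec:examples} constructs the programs for (b) and (c). Section~\ref{sec:basic} treats the basic condition, and Section~\ref{sec:concl} lists open questions.

We write $B(x,r)$ for open balls and $\Hm^s$ for Hausdorff measure. For a symmetric matrix $G$, the number $\sigma_2(G):=\frac12\big((\tr G)^2-\tr G^2\big)$ is the sum of the principal $2\times2$ minors of $G$ in any orthonormal basis. Throughout,
\[
p:=\frac1{1-q},\qquad\text{so that}\qquad pq=p-1\quad\text{and}\quad d(n,q)=\max\{n-1,\,n-4+2p\}.
\]

\section{Volume Estimates under the Symmetric PLK Condition}\label{sec:volume}

In this section and the next, the symmetric PLK condition holds at $\bar x$ with exponent $q\in[0,1/2)$, so $1\le p<2$. We first normalize the data. Take $\bar x=0$ and $\phi(0)=0$. Replace $g,h$ by globally Lipschitz convex functions on $\R^n$ that agree with them near $0$. After multiplying both by a positive constant, we find $R\in(0,1)$ such that $|\phi|\le1$ on $B(0,4R)$ and
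\begin{equation}\label{plk}
\|v\|\ge2\phi(x)^q\quad\text{whenever }x\in B(0,4R),\ \phi(x)>0,\ v\in\partial^0\phi(x).
\end{equation}
In particular, \eqref{plk} holds for $v=\nabla\phi(x)$ wherever the gradient exists. Write $\Gamma:=\Gamma(0)$.

Put $F:=g+h+\|\cdot\|^2$. Let $\phi_\eps$ and $F_\eps$, $0<\eps<R$, be the standard mollifications of $\phi$ and $F$. Then
\begin{equation}\label{control}
-\nabla^2F_\eps\preceq\nabla^2\phi_\eps\preceq\nabla^2F_\eps,\qquad \nabla^2F_\eps\succeq2I.
\end{equation}
The letter $C$ denotes constants independent of $\eps$ and of the parameters $r,t$ used below. We have
\begin{equation}\label{mass}
\int_{B(0,3R)}\big(\Delta F_\eps+\sigma_2(\nabla^2F_\eps)\big)\,dx\le C.
\end{equation}
Indeed, $\nabla F_\eps$ is bounded on this ball uniformly in $\eps$, so the divergence theorem bounds the first term. On a plane parallel to two coordinate axes, the corresponding principal minor of $\nabla^2F_\eps$ is the Jacobian of the partial gradient. That map is injective and bounded on the ball, so a change of variables and Fubini's theorem bound the second term.

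The first two lemmas extract what the symmetric condition adds to the basic one.

\begin{lemma}[\bf ascent from the boundary]\label{lem:ascent}
For every $z\in\Gamma\cap B(0,R)$ and $r\in(0,R]$, there is $y$ with $\|y-z\|\le r$ and $\phi(y)=r^p$.
\end{lemma}

\begin{proof}
Put $f:=\max\{\phi,0\}^{1/p}$ and take $x\in B(0,R)$ with $\phi(x)>0$. Let $y$ maximize $f-\|\cdot-x\|$ over the closed ball of radius $r$ around $x$. Then $f(y)\ge f(x)+\|y-x\|>0$.

Suppose that $\|y-x\|<r$, and fix $\kappa$ with $p\phi(y)^q<\kappa<2\phi(y)^q$. For $w$ near $y$,
\[
\phi(w)\le\big(f(y)+\|w-y\|\big)^p\le\phi(y)+\kappa\|w-y\|.
\]
Thus $y$ is a local minimizer of $-\phi+\kappa\|\cdot-y\|$. The sum rule gives an element of $\partial(-\phi)(y)$ of norm at most $\kappa$, contrary to \eqref{plk}. Hence $\|y-x\|=r$ and $\phi(y)\ge r^p$.

Letting $x\to z$, we obtain a point within distance $r$ of $z$ where $\phi\ge r^p$. Since $\phi(z)=0$, the intermediate value theorem completes the proof.
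\end{proof}

The next lemma says that the strong PLK inequality holds outside a set that is negligible for the nonnegative measure $\Delta F$. Its proof uses the mean value argument for symmetric subdifferentials from \cite{Mor}.

\begin{lemma}[\bf symmetric versus Clarke subgradients]\label{lem:null}
The set
\[
Z:=\big\{x\in B(0,4R)\;\big|\;\phi(x)>0,\ \dist\big(0,\overline\partial\phi(x)\big)\le\phi(x)^q\big\}
\]
satisfies $\Delta F(Z)=0$.
\end{lemma}

\begin{proof}
We claim that $\partial^0\phi(x)=\overline\partial\phi(x)$ whenever $\dim\partial F(x)\le1$. At such a point, $\partial g(x)$ and $\partial h(x)$ lie on lines parallel to one unit vector $e$. Hence $\overline\partial\phi(x)$ is a point or a segment parallel to $e$, and its extreme points belong to $\partial\phi(x)$.

Let $v$ be a nonextreme point of this segment, and put $\alpha:=\langle v,e\rangle$. The upper and lower limits of
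\[
\frac{\phi(y+se)-\phi(y)}{s}\qquad\text{as }y\to x,\ s\downarrow0
\]
are the maximum and minimum of $\langle\cdot,e\rangle$ on $\overline\partial\phi(x)$; see \cite{Cla}. By connectedness, for every $\delta>0$ the quotient equals $\alpha$ at some $(y,s)\in B(x,\delta)\times(0,\delta)$. The restriction of $\phi-\alpha\langle e,\cdot\rangle$ to the line $y+\R e$ then has a local extremum at a point $x_\delta$ between $y$ and $y+se$. The sum rule, applied with the indicator function of this line, gives $v_\delta\in\partial^0\phi(x_\delta)$ with $\langle v_\delta,e\rangle=\alpha$. A cluster point $v'$ of $v_\delta$ as $\delta\downarrow0$ belongs to $\partial^0\phi(x)$ and satisfies $\langle v',e\rangle=\alpha$. Thus $v'=v$, which proves the claim.

By the claim and \eqref{plk}, $Z\subset\{x\mid\dim\partial F(x)\ge2\}$. For any convex function on $\R^n$, the latter set has $\sigma$-finite $\Hm^{n-2}$ measure \cite{AAC}. Hence $\Hm^{n-1}(Z)=0$. Since $F$ is locally Lipschitz, testing $\Delta F$ against a cutoff function gives $\Delta F(B(x,r))\le Cr^{n-1}$ for $x\in B(0,4R)$ and $r\le1$. Covering $Z$ by small balls now yields $\Delta F(Z)=0$.
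\end{proof}

We come to the main estimate. It shows where the exponent $1/3$ comes from. Two integrations by parts bound the area of a level set by $2\times2$ minors of the Hessian with the weight $\phi/\|\nabla\phi\|^3$, and the PLK inequality with $q=1/3$ says that this weight is bounded. We use the divergence-free Newton tensors of a Hessian, as in Reilly \cite{Rei}. Integrability of Hessian minors of DC functions is also the starting point of \cite{PR}.

\begin{lemma}[\bf mean area of level sets]\label{lem:layer}
Let $\beta:=\max\{0,3q-1\}$. Then
\[
\int_{B(0,2R)\cap[t\le\phi\le2t]}\|\nabla\phi\|\,dx\le Ct^{1-\beta}\quad\text{for all }t\in(0,1].
\]
\end{lemma}

\begin{proof}
Fix $t$; constants denoted by $C_t$ may depend on $t$ but not on $\eps$. Choose smooth functions $\zeta,\chi,\Psi$ as follows:
\begin{itemize}
\item $\zeta\colon\R^n\to[0,1]$ is compactly supported in $B(0,3R)$ and equals $1$ on $B(0,2R)$;
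\item $\chi\colon\R\to[0,1]$ vanishes on $(-\infty,1/4]$ and equals $1$ on $[1/2,\infty)$;
\item $\Psi\colon\R\to\R$ is convex, vanishes on $(-\infty,t/2]$, and satisfies $\Psi'\le2$ on $\R$ and $\Psi''\ge1/t$ on $[t,2t]$.
\end{itemize}
Only $\Psi$ depends on $t$, and $0\le\Psi(s)\le2s$ for $s\ge0$.

Write $u:=\phi_\eps$, $A:=\nabla^2u$, $G:=\nabla^2F_\eps$, and $T:=(\tr A)I-A$. Symmetry of third derivatives gives $\sum_i\partial_iT_{ij}=0$. Moreover,
\begin{equation}\label{matrix}
1+\|A\|+\|T\|\le C\Delta F_\eps,\qquad \|AT\|\le(n-1)\sigma_2(G).
\end{equation}
The first bound follows from \eqref{control}. For the second, let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, so that the symmetric matrix $AT$ has eigenvalues $\sum_{j\ne i}\lambda_i\lambda_j$. In an orthonormal eigenbasis of $A$, let $A',G'$ be the principal submatrices with indices $i,j$. Then $-G'\preceq A'\preceq G'$, and so $|\lambda_i\lambda_j|=|\det A'|\le\det G'\le\sigma_2(G)$.

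For $s>0$ and $\xi\in\R^n$, define the smooth mapping
\[
Y(s,\xi):=\chi\big(\|\xi\|/s^q\big)\frac{\xi}{\|\xi\|^3},\qquad\text{for which}\quad \|Y\|\le Cs^{-2q},\quad\|D_\xi Y\|\le Cs^{-3q}.
\]
Below, $Y$ and its derivatives are evaluated at $(u,\nabla u)$. On $[u>0]$ consider the vector fields $N:=\|\nabla u\|^2Y$ and $X:=TY$, and note that $\|N\|\le1$. Put
\[
\Omega_\eps:=\supp\zeta\cap[u\ge t/2],\qquad Z_\eps:=\Omega_\eps\cap\big[\|\nabla u\|\le u^q\big].
\]
On $\Omega_\eps$ we have
\begin{equation}\label{div}
\dv N=\langle X,\nabla u\rangle+\rho_1,\qquad \dv X=\tr(AT\,D_\xi Y)+\rho_2,\qquad |\rho_1|+|\rho_2|\le C_t\,\Delta F_\eps\,\mathbf 1_{Z_\eps}.
\end{equation}
Indeed, since $T$ is divergence free, the second identity holds with $\rho_2=\langle T\partial_sY,\nabla u\rangle$. Near a point of $\Omega_\eps\setminus Z_\eps$ the cutoff $\chi$ equals $1$. There $\rho_2=0$ and
\[
\dv N=\dv\frac{\nabla u}{\|\nabla u\|}=\frac{\langle T\nabla u,\nabla u\rangle}{\|\nabla u\|^3}=\langle X,\nabla u\rangle.
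\]
On $Z_\eps$, the pair $(u,\nabla u)$ stays in a compact subset of $(0,\infty)\times\R^n$ depending only on $t$. Hence each of $\dv N$, $\langle X,\nabla u\rangle$, and $\rho_2$ is bounded there by $C_t(1+\|A\|)$. This proves \eqref{div}.

Integrating by parts twice and using \eqref{div}, we get
\begin{align*}
\int\zeta\Psi''(u)\langle N,\nabla u\rangle
={}&-\int\Psi'(u)\langle N,\nabla\zeta\rangle+\int\Psi(u)\langle X,\nabla\zeta\rangle\\
&+\int\zeta\Psi(u)\tr(AT\,D_\xi Y)+\int\zeta\big(\Psi(u)\rho_2-\Psi'(u)\rho_1\big).
\end{align*}
All integrands vanish outside $\Omega_\eps$, and $t/2\le u\le1$ on $\Omega_\eps$. By \eqref{matrix} and \eqref{mass},
\begin{align}
\int\zeta\Psi''(u)\langle N,\nabla u\rangle
&\le C+C\int_{\Omega_\eps}\big(u^{1-2q}\Delta F_\eps+u^{1-3q}\sigma_2(G)\big)+C_t\int_{Z_\eps}\Delta F_\eps\notag\\
&\le Ct^{-\beta}+C_t\int_{Z_\eps}\Delta F_\eps.\label{prelimit}
\end{align}

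We show that the last integral tends to zero with $\eps$. The set $Z':=Z\cap\supp\zeta\cap[\phi\ge t/2]$ is compact. Suppose that $\eps_j\downarrow0$ and that $x_j\in Z_{\eps_j}$ converge to $x$. Each $\nabla\phi_{\eps_j}(x_j)$ is an average of gradients of $\phi$ over $B(x_j,\eps_j)$, so the cluster points of these vectors belong to $\overline\partial\phi(x)$. Thus $x\in Z'$. Given $\delta>0$, it follows that $Z_\eps\subset Z'+B(0,\delta)$ for small $\eps$, and therefore
\[
\limsup_{\eps\downarrow0}\int_{Z_\eps}\Delta F_\eps\le\Delta F\big(Z'+B(0,2\delta)\big).
\]
As $\delta\downarrow0$, the right-hand side tends to $\Delta F(Z')$, which is zero by Lemma~\ref{lem:null}.

The integrand on the left of \eqref{prelimit} is nonnegative. By \eqref{plk}, it converges to $\Psi''(\phi)\|\nabla\phi\|\ge\|\nabla\phi\|/t$ almost everywhere on $B(0,2R)\cap[t\le\phi\le2t]$. Fatou's lemma finishes the proof.
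\end{proof}

\begin{theorem}[\bf volume bound under symmetric PLK]\label{thm:volume}
Let the objective of $(\mathcal P)$ satisfy the symmetric PLK condition at $\bar x$ with exponent $q\in[0,1/2)$. Then $V_U(t)=O(t^{\gamma(q)})$ as $t\downarrow0$ for some neighborhood $U$ of $\bar x$.
\end{theorem}

\begin{proof}
Use the normalization above and let $U:=B(0,R)$. By \eqref{plk} and Lemma~\ref{lem:layer},
\[
\vol\big(U\cap[s\le\phi\le2s]\big)\le Cs^{1-q-\beta}=Cs^{\gamma(q)}.
\]
Since $\gamma(q)>0$, we may sum this bound over $s=2^{-j}t$, $j\ge1$.
\end{proof}

\section{Dimension Estimates under the Symmetric PLK Condition}\label{sec:dim}

Lemma~\ref{lem:layer} alone does not control $\Gamma$, because the set $[\phi>0]$ might approach $\Gamma$ through thin channels whose boundaries have little area. The next lemma will show that this requires a large integral of $\sigma_2(\nabla^2F_\eps)$. Its proof combines Caffarelli's centered sections \cite{Caf} with a monotonicity formula of Lelong type (cf.\ \cite{Lag}). We include short proofs of both ingredients.

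\begin{lemma}[\bf almost affine hyperplane sections]\label{lem:plane}
Let $\Lambda:=n^{3/2}+1$. There is $c_n>0$ with the following property. If $f\in C^\infty(\R^n)$ is strongly convex, $r,t>0$, and
\begin{equation}\label{light}
\int_{B(x,\Lambda r)}\sigma_2(\nabla^2f)<c_nt^2r^{n-4},
\end{equation}
then there is a linear subspace $H$ of dimension $n-1$ such that
\[
f(x+v)+f(x-v)-2f(x)\le t\quad\text{for all }v\in H\text{ with }\|v\|\le r.
\]
\end{lemma}

\begin{proof}
Take $x=0$, and put $G:=\nabla^2f$ and $m(s):=\int_{B(0,s)}\sigma_2(G)$. Consider
\[
W:=\sigma_2(G)I-(\tr G)G+G^2.
\]
Symmetry of third derivatives gives $\sum_i\partial_iW_{ij}=0$. We also have $\tr W=(n-2)\sigma_2(G)$, and $W\preceq\sigma_2(G)I$ because $G\succeq0$. The divergence theorem for the field $y\mapsto W(y)y$ yields $(n-2)m(s)\le sm'(s)$. Hence
\begin{equation}\label{mono}
s\mapsto s^{2-n}m(s)\quad\text{is nondecreasing}.
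\end{equation}

For $\xi\in\R^n$ let $f_\xi(y):=f(y)-f(0)-\langle\xi,y\rangle-t/2$. The function $J(\xi):=\int\max\{-f_\xi,0\}\,dy$ is finite and differentiable, with $\nabla J(\xi)=\int_{[f_\xi\le0]}y\,dy$. Restricting the integral to the unit ball shows that $J$ is coercive. Fix a minimizer $\xi$. The convex body $D:=[f_\xi\le0]$ then has centroid $0$.

We use two classical facts \cite{Sch}. A convex body with centroid $0$ satisfies $-D\subset nD$. By John's theorem, the symmetric body $D\cap(-D)$ lies between an ellipsoid $\mathcal E$ centered at $0$ and $\sqrt n\,\mathcal E$. Together they give $\mathcal E\subset D\subset n^{3/2}\mathcal E$. Let $a_1\le\dots\le a_n$ be the semiaxes of $\mathcal E$, with directions $e_1,\dots,e_n$. If $a_2\ge r$, take $H:=e_1^\perp$. For $v\in H$ with $\|v\|\le r$ we then have $f_\xi(v)+f_\xi(-v)\le0$, which is the assertion.

Suppose that $a:=a_2<r$, and let $\Pi:=\operatorname{span}\{e_1,e_2\}$. Take $w\in\Pi^\perp$ with $\|w\|\le a/2$. Since $2w\in D$, convexity gives $f_\xi(w)\le-t/4$. The slice $D_w:=D\cap(w+\Pi)$ lies within distance $n^{3/2}a$ of $w$, and $f_\xi=0$ on its relative boundary. Hence for $\omega\in\Pi$ with $\|\omega\|<t/(4n^{3/2}a)$, the function $f_\xi-\langle\omega,\cdot-w\rangle$ attains its minimum over $D_w$ in the relative interior. The image of $D_w$ under the gradient of $f_\xi$ along $\Pi$ therefore contains all such $\omega$. The Jacobian of this map is a principal minor of $G$, so
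\[
\int_{D_w}\sigma_2(G)\,d\Hm^2\ge\frac{\pi t^2}{16n^3a^2}.
\]
Integrating in $w$ (for $n=2$ there is only $w=0$) gives $m(\Lambda a)\ge c_nt^2a^{n-4}$, which defines $c_n$. By \eqref{mono},
\[
m(\Lambda r)\ge c_nt^2r^{n-2}a^{-2}\ge c_nt^2r^{n-4},
\]
contrary to \eqref{light}.
\end{proof}

\begin{theorem}[\bf size of the boundary under symmetric PLK]\label{thm:dim}
Let the objective of $(\mathcal P)$ satisfy the symmetric PLK condition at $\bar x$ with exponent $q\in[0,1/2)$, and let $d:=d(n,q)$. Then there is a neighborhood $U$ of $\bar x$ such that $\Gamma(\bar x)\cap U$ can be covered by $O(r^{-d})$ balls of radius $r$ as $r\downarrow0$. In particular, $\Hm^d(\Gamma(\bar x)\cap U)<\infty$, which for $q\le1/3$ means that $\Gamma(\bar x)\cap U$ has finite $(n-1)$-dimensional area.
\end{theorem}

\begin{proof}
Use the normalization of Section~\ref{sec:volume} and let $U:=B(0,R)$. Take $0<r\le R/(\Lambda+1)$, put $t:=r^p/3$, and fix $\eps$ with $|\phi_\eps-\phi|\le t/4$ on $\R^n$. Let $\mathcal N$ be a maximal subset of $\Gamma\cap U$ with mutual distances at least $r$. It suffices to show that $\mathcal N$ has at most $Cr^{-d}$ points.

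The balls $B(z,(\Lambda+1)r)$, $z\in\mathcal N$, lie in $B(0,2R)$, and their overlap is bounded in terms of $n$. Call $z\in\mathcal N$ \emph{heavy} if the integral of $\sigma_2(\nabla^2F_\eps)$ over its ball is at least $c_nt^2r^{n-4}$, and \emph{light} otherwise. By \eqref{mass}, the number of heavy points is at most
\[
Ct^{-2}r^{4-n}\le Cr^{-(n-4+2p)}\le Cr^{-d}.
\]

Let $z$ be light. Lemma~\ref{lem:ascent} gives $y$ with $\|y-z\|\le r$ and $\phi(y)=3t$. Lemma~\ref{lem:plane} applies to $F_\eps$ at both $z$ and $y$. By \eqref{control}, second differences of $\phi_\eps$ are bounded in absolute value by those of $F_\eps$. Hence there are flat $(n-1)$-dimensional discs $D_z,D_y$ of radius $r$, centered at $z,y$, such that
\[
|\phi(x+v)+\phi(x-v)-2\phi(x)|\le2t\quad\text{for }x\in\{z,y\}\text{ and }x+v\in D_x.
\]
Since $\phi(z)=0$, of any two opposite points of $D_z$ at least one has $\phi\le t$. Since $\phi(y)=3t$, of any two opposite points of $D_y$ at least one has $\phi\ge2t$. Thus the truncation $\psi:=\min\{\max\{\phi,t\},2t\}$ equals $t$ on at least half of $D_z$ and equals $2t$ on at least half of $D_y$.

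Let $\bar\psi$ be the mean of $\psi$ over $B(z,3r)$. One of the numbers $t,2t$ differs from $\bar\psi$ by at least $t/2$; let $D$ be the corresponding disc. The right cylinder of height $r$ over $D$ lies in $B(z,3r)$. Integration along its generators and the Poincar\'e inequality give
\[
tr^{n-1}\le C\int_D|\psi-\bar\psi|\,d\Hm^{n-1}\le C\int_{B(z,3r)}\Big(\frac{|\psi-\bar\psi|}{r}+\|\nabla\psi\|\Big)\le C\int_{B(z,3r)\cap[t\le\phi\le2t]}\|\nabla\phi\|.
\]
We sum over the light points, noting that $3\le\Lambda+1$. By Lemma~\ref{lem:layer}, their number is at most $Ct^{-\beta}r^{1-n}$. Since $p\beta=\max\{0,2p-3\}$, this is at most $Cr^{-d}$.
\end{proof}

We can now state the counterpart of \cite[Theorem~7]{BMMN} for arbitrary convex components.

\begin{corollary}[\bf size of the exceptional set]\label{cor}
For every program $(\mathcal P)$ and every $q\in[0,1/2)$, the set $E_q(\phi)$ has $\sigma$-finite $\Hm^{d(n,q)}$ measure. Hence $\dim_HE_q(\phi)\le d(n,q)<n$.
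\end{corollary}

\begin{proof}
To each $x\in E_q(\phi)$ assign a ball $U_x\ni x$ with rational center and radius. Take it so small that $\Hm^{d(n,q)}(\Gamma(x)\cap U_x)<\infty$ and the symmetric PLK inequality at $x$ holds on $U_x\cap[\phi>\phi(x)]$. Suppose that $x,x'\in E_q(\phi)$ receive the same ball. Since $0\in\partial^0\phi(x')$, this inequality forces $\phi(x')\le\phi(x)$. By symmetry the two values are equal. As $x'$ is not a local maximizer, $x'\in\Gamma(x)\cap U_x$. Thus the points assigned to each of the countably many balls lie in a set of finite measure.
\end{proof}

\begin{remark}[\bf meaning for descent methods]
If a sequence satisfying \eqref{descent} converges without terminating, its limit is stationary and is not a local maximizer. So all such limits to which the superlinear convergence results of \cite{BMMN} apply, under the symmetric or strong condition with exponent $q$, lie in $E_q(\phi)$.

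For $\phi\in C^1$ the converse also holds. Let $z\in E_q(\phi)$ and $\phi(z)=0$. By Lemma~\ref{lem:ascent}, there are $c>0$ and points $x\ne z$ arbitrarily close to $z$ with $\phi(x)\ge c\|x-z\|^p$. Choose such points $x^k$ successively so that, with $r_k:=\|x^k-z\|$,
\[
cr_k^p\ge8r_k^2,\qquad r_{k+1}\le r_k/2,\qquad\phi(x^{k+1})\le\phi(x^k)/2,\qquad\|\nabla\phi(x^{k+1})\|\le r_k/2.
\]
Then $r_k/2\le\|x^{k+1}-x^k\|\le2r_k$. Hence \eqref{descent} holds with $a=b=1$, and $x^k\to z$ without terminating.
\end{remark}

\section{DC Programs with Fractal Solution Sets}\label{sec:examples}

This section shows that the preceding bounds are sharp. We lead a curve of minimizers through a planar Cantor set, in the spirit of Whitney's arc \cite{Whi}. The Cantor set is a Cartesian product, which keeps the objective DC: the negative curvature created in $N^2$ squares can be compensated in $N$ rows and $N$ columns.

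Fix $\lambda\in(0,1/2)$ and let $Q:=[-1,1]^2$. The four squares $Q_e:=e/2+\lambda Q$, $e=(e_1,e_2)\in\{-1,1\}^2$, are disjoint and lie in $\operatorname{int}Q$.

\begin{lemma}[\bf building block]\label{lem:block}
There is $w\in C^\infty(\R^2)$ with $c:=\inf\|\nabla w\|>0$ and $|w|\le1$ on $Q$ such that $w(x)=x_2$ outside a compact subset of $\operatorname{int}Q$, and $w(x)=x_2-e_2/2$ on a neighborhood of each $Q_e$.
\end{lemma}

\begin{proof}
Take $\lambda'\in(\lambda,1/2)$ and put $Q_e':=e/2+\lambda'Q$. Choose four disjoint nondegenerate closed intervals $J_e\subset e_1/2+(-\lambda,\lambda)$, with midpoints $m_e$. We use two smooth vector fields compactly supported in $\operatorname{int}Q$.

The first equals $(m_e-x_1,0)$ on each $Q'_e$. Its flow map $\Phi_1$ at a large time sends $Q_e'$ into $J_e\times\R$ without changing $x_2$. The second equals $(0,-e_2/2)$ on each of the disjoint rectangles $J_e\times[-1/2-\lambda',1/2+\lambda']$. Its time-one map $\Phi_2$ translates $\Phi_1(Q_e')$ by $(0,-e_2/2)$.

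The diffeomorphism $\Phi_2\circ\Phi_1$ is the identity outside a compact subset of $\operatorname{int}Q$, so it maps $Q$ onto itself. Its second component has all the required properties.
\end{proof}

Let $b_1,b_2,\ldots\in\{1,2\}$, and put $N_0:=1$ and $N_k:=b_1\cdots b_k$. Starting from $A_0:=\{0\}$, define
\[
A_{k+1}:=\begin{cases}A_k+\{\lambda^k/2\}&\text{if }b_{k+1}=1,\\ A_k+\{-\lambda^k/2,\ \lambda^k/2\}&\text{if }b_{k+1}=2.\end{cases}
\]
The sets $I_k:=A_k+[-\lambda^k,\lambda^k]$ are nested, and $I_k$ consists of $N_k$ disjoint intervals. Thus $K_k:=I_k\times I_k$ consists of the $N_k^2$ squares $a+\lambda^kQ$, $a\in A_k^2$, which we call \emph{$k$-squares}. The compact set $K:=\bigcap_kK_k$ has zero area since $2\lambda<1$.

\begin{lemma}[\bf DC functions vanishing on a product Cantor set]\label{lem:dc}
There are $\delta>0$ and a continuous $f\colon\R^2\to\R$ with the following properties.
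\begin{itemize}
\item[\bf(i)] $|f|\le\lambda^k$ on $K_k$. Outside $K$, the function $f$ is smooth and $\|\nabla f\|\ge c$. The set $[f=0]$ contains $K$ and has zero area.
\item[\bf(ii)] Every $k$-square contains a segment of length $\delta\lambda^k$ lying in $[f=0]\setminus K_{k+1}$.
\item[\bf(iii)] If $\theta\in C^1(\R)$ is even and convex and
\begin{equation}\label{sum}
\sum_{k\ge0}N_k\,\theta'(\lambda^k)<\infty,
\end{equation}
then $\phi(x):=\theta(f(x_1,x_2))$ is a difference of two strongly convex $C^1$ functions on $\R^n$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $f_0(x):=x_2$. Define $f_{k+1}:=f_k$ outside $K_k$ and
\[
f_{k+1}(x):=\lambda^kw\big((x-a)/\lambda^k\big)\quad\text{on the $k$-square with center }a.
\]
By Lemma~\ref{lem:block} and induction, $f_k$ is smooth and equals $x_2-a_2$ near the $k$-square with center $a$. Scaling gives, with $C$ depending only on $w$,
\begin{equation}\label{fk}
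c\le\|\nabla f_k\|\le C\ \text{ on }\R^2,\qquad |f_k|\le\lambda^j\ \text{ on }K_j\quad(j\le k).
\end{equation}
Moreover, $\|\nabla^2f_k\|\le C\lambda^{-j}$ on $K_j\setminus K_{j+1}$ for $j<k$, while $\nabla^2f_k=0$ on $K_k$ and outside $K_0$.

The functions $f_k$, $k\ge j$, coincide outside $K_j$. By \eqref{fk} they converge uniformly to a function $f$ satisfying the bounds in (i). Outside $K$, the set $[f=0]$ is a smooth curve, which completes (i). For small $\delta$, the function $w$ vanishes on $(1-\delta,1)\times\{0\}$. This segment misses all $Q_e$, and its rescaled copies give (ii).

For (iii), put $\phi_k(x):=\theta(f_k(x_1,x_2))$. For $k\ge j$ we have $\|\nabla\phi_k\|\le C\theta'(\lambda^j)$ on $K_j\times\R^{n-2}$. Since $\theta'(0)=0$, the gradients converge uniformly, and so $\phi\in C^1$. Mollifying the convex function $\theta$ shows that $\nabla^2(\theta\circ f_k)\succeq\theta'(f_k)\nabla^2f_k$ in the sense of distributions on $\R^2$. Hence
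\[
\nabla^2(\theta\circ f_k)\succeq-C\sum_{j\ge0}\theta'(\lambda^j)\lambda^{-j}\,\mathbf 1_{K_j}\,I\succeq-\begin{pmatrix}\omega(x_1)&0\\0&\omega(x_2)\end{pmatrix},\qquad\omega:=C\sum_{j\ge0}\theta'(\lambda^j)\lambda^{-j}\,\mathbf 1_{I_j}.
\]
By \eqref{sum}, $\int\omega=2C\sum_jN_j\theta'(\lambda^j)<\infty$. So there is a convex $h_0\in C^1(\R)$ whose distributional second derivative is $\omega$. Put
\[
h(x):=h_0(x_1)+h_0(x_2)+\|x\|^2,\qquad g:=\phi+h.
\]
The functions $\phi_k+h-\|\cdot\|^2$ are convex, and therefore so is their limit $g-\|\cdot\|^2$.
\end{proof}

\begin{theorem}[\bf sharpness of the dimension and volume exponents]\label{thm:sharp}
Let $n\ge2$ and $q\in(0,1/2)$. There are strongly convex $g,h\in C^1(\R^n)$ and $\kappa>0$ such that $\phi=g-h$ has minimum value $0$ and
\[
\|\nabla\phi(x)\|\ge\kappa\,\phi(x)^q\quad\text{for all }x\in\R^n.
\]
The solution set $S$ has zero volume and coincides with $E_q(\phi)$. There is $\bar x\in S$ such that, for every bounded neighborhood $U$ of $\bar x$,
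\[
\dim_H(S\cap U)=d(n,q)\qquad\text{and}\qquad\limsup_{t\downarrow0}\,t^{-s}V_U(t)=\infty\ \text{ for all }s>\gamma(q).
\]
\end{theorem}

\begin{proof}
For $q\le1/3$ take $\phi(x):=|x_1|^p$, $h:=\|\cdot\|^2$, and $\bar x:=0$.

Let $q>1/3$. Put $\nu:=p-1\in(1/2,1)$, $\lambda:=2^{-1/\nu}$, and $\theta(s):=|s|^p$. Let $b_k:=1$ if $k$ is a perfect square and $b_k:=2$ otherwise. Then $N_k=2^{k-\lfloor\sqrt k\rfloor}$ and
\[
\sum_kN_k\theta'(\lambda^k)=p\sum_k2^{-\lfloor\sqrt k\rfloor}<\infty.
\]
Lemma~\ref{lem:dc} provides $g$ and $h$ with $\phi=|f|^p$. On $[\phi>0]$ we have $\|\nabla\phi\|\ge pc|f|^{p-1}=pc\,\phi^q$. Thus the stationary points of $\phi$ are exactly the points of $S=[f=0]\times\R^{n-2}$. This set has zero volume, so none of its points is a local maximizer. Hence $S=E_q(\phi)$, and $\dim_HS\le d(n,q)$ by Corollary~\ref{cor}.

Take any $\bar x\in K\times\R^{n-2}$. A neighborhood $U$ of $\bar x$ contains the product of some $j$-square $Q^*$ and a cube in $\R^{n-2}$. Let $\mu$ be the probability measure on $K$ that gives each $k$-square the mass
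\[
N_k^{-2}=4^{\lfloor\sqrt k\rfloor}\lambda^{2\nu k}.
\]
A set $D$ with diameter in $(\lambda^{k+1},\lambda^k]$ meets at most four $k$-squares. Hence $\mu(D)\le C_s(\operatorname{diam}D)^s$ for every $s\in(0,2\nu)$. The mass distribution principle and the product inequality for Hausdorff dimension \cite{Fal} give
\[
\dim_H(S\cap U)\ge\dim_H(K\cap Q^*)+n-2\ge2\nu+n-2=d(n,q).
\]

Finally, put $t_k:=\lambda^{kp}$. We have $0<\phi\le t_k$ almost everywhere on $K_k\times\R^{n-2}$. For $k\ge j$ and some $c_U>0$, it follows that
\[
V_U(t_k)\ge c_UN_k^2\lambda^{2k}=c_U4^{-\lfloor\sqrt k\rfloor}\,t_k^{\,2-4q}.
\]
Since $t_k$ decreases geometrically and $\gamma(q)=2-4q$, the last assertion follows.
\end{proof}

The same construction shows that the threshold $\varphi(t)=t^{2/3}$ for finite area cannot be relaxed even by a logarithmic factor.

\begin{theorem}[\bf infinite area beyond the exponent $1/3$]\label{thm:border}
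Let $n\ge2$, and let $\varphi$ be a desingularizing function with $t^{-2/3}\varphi(t)\to\infty$ as $t\downarrow0$. There are strongly convex $g,h\in C^1(\R^n)$ such that $\phi=g-h$ satisfies the strong PLK condition with $\varphi$ at every global minimizer, while some global minimizer $\bar x$ has $\Hm^{n-1}(\Gamma(\bar x)\cap U)=\infty$ for all neighborhoods $U$ of $\bar x$.
\end{theorem}

\begin{proof}
Replace $\varphi$ on $[\eta/2,\infty)$ by its tangent line at $\eta/2$. Take $\lambda:=1/3$, let $c$ be as in Lemma~\ref{lem:block}, and put $\theta(s):=\varphi^{-1}(|s|/c)$. This function is even and convex, and $\theta(s)=o(s^{3/2})$ as $s\downarrow0$. Hence $0\le\theta'(s)\le\theta(2s)/s=o(s^{1/2})$. It follows that $\theta\in C^1(\R)$ and that $\tau_k:=\theta'(\lambda^k)\lambda^{-k/2}\to0$.

Put $\alpha_k:=N_k\lambda^{k/2}$, so that $\alpha_0=1$ and $\alpha_k/\alpha_{k-1}=b_k/\sqrt3$. We choose the $b_k$ in blocks, starting from $k_0:=0$. Given $k_j$ with $\alpha_{k_j}\in[1,2)$, take $m>k_j$ such that $\tau_k\le2^{-j-1}$ for all $k\ge m$. Put $b_k:=1$ for $k_j<k\le m$. Then put $b_k:=2$ up to and including the first index $k_{j+1}>m$ with $\alpha_{k_{j+1}}\ge1$. Again $\alpha_{k_{j+1}}<2$.

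On each block, $\alpha_k$ first decreases and then increases geometrically, so its sum over the block is bounded by an absolute constant. Also $\tau_k\le2^{-j}$ for $k\ge k_j$, $j\ge1$. Therefore
\[
\sum_kN_k\theta'(\lambda^k)=\sum_k\alpha_k\tau_k<\infty,\qquad\sum_kN_k^2\lambda^k=\sum_k\alpha_k^2=\infty.
\]

Lemma~\ref{lem:dc} provides $g$ and $h$. Since $\varphi(\phi)=|f|/c$, we have $\varphi'(\phi)\|\nabla\phi\|\ge1$ on $[\phi>0]$. The solution set $[f=0]\times\R^{n-2}$ has zero volume and so equals its boundary. By Lemma~\ref{lem:dc}(ii), every $j$-square contains disjoint segments of $[f=0]$ of total length $\delta N_j^{-2}\sum_{k\ge j}N_k^2\lambda^k=\infty$. Thus any $\bar x\in K\times\R^{n-2}$ has the stated property.
\end{proof}

\section{Lower Exponents under the Basic PLK Condition}\label{sec:basic}

The inconsistency theorem of \cite{BMMN} needs only the basic PLK condition. Once $\nabla g$ is merely continuous, the basic and symmetric conditions lead to different answers. The example below is a power of a distance function, as in \cite{Gar}, with the set chosen so that this power is DC.

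\begin{theorem}[\bf sharp bounds under basic PLK]\label{thm:basic}
Let $q\in(0,1/2)$.
\begin{itemize}
\item[\bf(i)] If the objective of $(\mathcal P)$ satisfies the basic PLK condition at $\bar x$ with exponent $q$, then $V_U(t)=O(t^{1-2q})$ for some neighborhood $U$ of $\bar x$.
\item[\bf(ii)] There are convex $g,h\colon\R^n\to\R$ with $g\in C^1$ such that $\phi=g-h$ attains its minimum and satisfies the basic PLK condition with exponent $q$ at every global minimizer $\bar x$. For each such $\bar x$ and each bounded neighborhood $U$ of it, $\Gamma(\bar x)\cap U$ has positive volume and $\limsup_{t\downarrow0}t^{-s}V_U(t)=\infty$ for all $s>1-2q$.
\end{itemize}
\end{theorem}

\begin{proof}
For (i), let $\phi(\bar x)=0$. Let $U$ be a small ball around $\bar x$ on which the PLK inequality holds, and let $\zeta\in C_c^\infty(O)$ be nonnegative with $\zeta=1$ on $U$. Put $\psi:=\min\{\max\{\phi,0\},t\}$. Since $\Delta\phi$ is a signed Radon measure,
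\[
\int_{U\cap[0<\phi\le t]}\|\nabla\phi\|^2\le\int\zeta\langle\nabla\psi,\nabla\phi\rangle=-\int\psi\langle\nabla\zeta,\nabla\phi\rangle-\int\zeta\psi\,d(\Delta\phi)\le Ct.
\]
The PLK inequality gives $\vol(U\cap[t/2<\phi\le t])\le Ct^{1-2q}$, and dyadic summation proves (i).

For (ii), it suffices to work on $\R$ and then add variables on which the functions do not depend. Put $\nu:=p-1\in(0,1)$ and
\[
\ell_k:=\tfrac12\big(2^k(k+1)^2\big)^{-1/\nu},\qquad\text{so that}\quad\sum_{k\ge0}2^k\ell_k<1,\quad\sum_{k\ge0}2^k\ell_k^\nu<\infty.
\]
Starting from $[0,1]$, remove at step $k\ge0$ the middle open interval of length $\ell_k$ from each of the $2^k$ remaining intervals. The resulting Cantor set $S$ is nowhere dense and has positive measure in every neighborhood of each of its points. Let $\phi:=\dist(\cdot,S)^p$, so that $\Gamma(\bar x)=S$ for $\bar x\in S$. Outside $S$ we have $\partial\phi\subset\{-p\phi^q,p\phi^q\}$, which gives the basic PLK condition.

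For a removed interval $J$ with midpoint $m_J$, the distributional second derivative of $\phi\mathbf 1_J$ is
\[
p\nu\dist(\cdot,S)^{\nu-1}\mathbf 1_J-2p(|J|/2)^\nu\delta_{m_J},
\]
and the first term has integral $2p(|J|/2)^\nu$. These numbers are summable over $J$. Hence $h(x):=\sum_Jp(|J|/2)^\nu|x-m_J|$ is finite and convex. The second derivative of $g:=\phi+h$ is the nonnegative locally integrable function $p\nu\dist(\cdot,S)^{\nu-1}\mathbf 1_{\R\setminus S}$, so $g$ is convex and $C^1$.

For large $k$, a neighborhood $U$ of $\bar x\in S$ contains a fixed fraction of the intervals removed at step $k$. With $t_k:=\ell_k^p$ and some $c_U>0$, we get
\[
V_U(t_k)\ge c_U2^k\ell_k=c_U2^{-\nu}(k+1)^{-2}\,t_k^{\,1-2q}.
\]
Since $t_k$ decreases at least geometrically, this proves (ii).
\end{proof}

\section{Conclusions}\label{sec:concl}

For real-valued DC programs on $\R^n$, $n\ge2$, the inconsistency theorem of \cite{BMMN} becomes a dimension bound once the Lipschitz continuity of $\nabla g$ is dropped. Under the symmetric or strong PLK condition with a lower exponent $q$, the largest possible dimension of the exceptional set is $d(n,q)$, and it is attained with strongly convex $C^1$ components. Under the basic condition, no bound below $n$ is possible. The upper bounds also cover differences of weakly convex functions, since adding one quadratic to both components makes them convex.

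Three questions remain open here. For $0<q\le1/3$, we proved that $\Gamma(\bar x)$ has locally finite area under the symmetric condition, but not that it is rectifiable. For $q>1/3$, we showed that the dimension $d(n,q)$ is attained, but not whether the Hausdorff measure in this dimension can be positive. Finally, our estimates use the local Lipschitz continuity of $g$ and $h$, so they do not address boundary points of the domains of extended-real-valued components.

\begin{thebibliography}{99}

\bibitem{AAC} G. Alberti, L. Ambrosio, P. Cannarsa, On the singularities of convex functions, Manuscripta Math. 76 (1992), 421--435.

\bibitem{ABS} H. Attouch, J. Bolte, B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, Math. Program. 137 (2013), 91--129.

\bibitem{BMMN} G. C. Bento, B. S. Mordukhovich, T. S. Mota, Yu. Nesterov, Convergence of descent optimization algorithms under Polyak-\L ojasiewicz-Kurdyka conditions, arXiv:2407.00812.

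\bibitem{BDL} J. Bolte, A. Daniilidis, A. Lewis, The \L ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems, SIAM J. Optim. 17 (2007), 1205--1223.

\bibitem{Caf} L. A. Caffarelli, Boundary regularity of maps with convex potentials, Comm. Pure Appl. Math. 45 (1992), 1141--1151.

\bibitem{CG} D. Cibotaru, F. Galaz-Garc\'ia, Kurdyka-\L ojasiewicz functions and mapping cylinder neighborhoods, Ann. Inst. Fourier 75 (2025).

\bibitem{Cla} F. H. Clarke, \emph{Optimization and Nonsmooth Analysis}, Wiley, 1983.

\bibitem{Fal} K. Falconer, \emph{Fractal Geometry: Mathematical Foundations and Applications}, Wiley, 1990.

\bibitem{Gar} G. Garrigos, Square distance functions are Polyak-\L ojasiewicz and vice-versa, arXiv preprint, 2023.

\bibitem{Kur} K. Kurdyka, On gradients of functions definable in o-minimal structures, Ann. Inst. Fourier 48 (1998), 769--783.

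\bibitem{Lag} A. Lagerberg, Super currents and tropical geometry, Math. Z. 270 (2012), 1011--1050.

\bibitem{Loj} S. \L ojasiewicz, Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels, in \emph{Les \'Equations aux D\'eriv\'ees Partielles}, CNRS, 1963, 87--89.

\bibitem{Mor} B. S. Mordukhovich, \emph{Variational Analysis and Generalized Differentiation I}, Springer, 2006.

\bibitem{PR} D. Pokorn\'y, J. Rataj, Normal cycles and curvature measures of sets with d.c.\ boundary, Adv. Math. 248 (2013), 963--985; arXiv:1209.2305.

\bibitem{PRZ} D. Pokorn\'y, J. Rataj, L. Zaj\'i\v cek, On the structure of WDC sets, Math. Nachr. 292 (2019); arXiv:1703.09520.

\bibitem{Pol} B. T. Polyak, Gradient methods for the minimisation of functionals, USSR Comput. Math. Math. Phys. 3 (1963), 864--878.

\bibitem{QP} Y. Qian, S. Pan, A superlinear convergence framework for Kurdyka-\L ojasiewicz optimization, arXiv preprint, 2022.

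\bibitem{RB} Q. Rebjock, N. Boumal, Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions, arXiv:2303.00096.

\bibitem{Rei} R. C. Reilly, On the Hessian of a function and the curvatures of its graph, Michigan Math. J. 20 (1973), 373--383.

\bibitem{Sch} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.

\bibitem{Whi} H. Whitney, A function not constant on a connected set of critical points, Duke Math. J. 1 (1935), 514--517.

\end{thebibliography}
\end{document}
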